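# The Variance Gap in Informative Sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Informative sensing looks for the $p$ orthonormal projections of a signal that have the largest joint entropy. Principal component analysis (PCA) solves this problem for Gaussian signals, whereas sparse components of equal variance are better mixed. Multi-resolution signals lie in between: their components are sparse, but the variance drops from each band to the next. We ask how large the drop must be for PCA to be *exactly* optimal. Suppose the components are independent and share a unit-variance shape that is even, continuous, and log-convex on each side of the origin, such as a generalized Gaussian with shape parameter $\alpha\le1$. Then the answer is the Fisher information $J$ of the shape. Keeping the leading bands in full is globally optimal, at every level of Gaussian sensor noise, if and only if the variance ratio at the cut is at least $J$. If all ratios are at least $J$, then for every $p$ nothing is lost by filling the bands in order and mixing within at most one of them. These results hold in every dimension. For generalized Gaussian components with $\alpha\le2$ and the ratio 4 associated with natural images, noiseless PCA at a band boundary is optimal exactly when $\alpha\ge\alpha^*\approx0.81$. The proof rests on a channel inequality: additive noise of the above shape never conveys more information about a finite-variance input than Gaussian noise with the same Fisher information.

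## I. Introduction

A linear sensor with fewer outputs than inputs has to discard something. The InfoMax principle [2] says that it should keep the projections with the largest joint entropy. For a Gaussian signal these are the leading principal components. For a signal with iid components the situation is reversed: by the Zamir–Feder inequality [3], reading off $p$ of the components is the *least* informative choice.

Natural images have features of both cases. Their wavelet-like coefficients are sparse, which favors mixing, but the variance falls by a factor of about four per octave, which favors PCA. Chang, Weiss and Freeman [1] studied this competition in a multi-resolution model. They excluded projections that mix different bands and divided the sensors among the bands using an approximate entropy formula. They found that low-pass sampling is nearly optimal for some images and not for others, and they described the variance gap between bands as a barrier that mixing may fail to overcome.

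How high must this barrier be before no projection at all can beat PCA? For a class of sparse shapes that includes the generalized Gaussians with $\alpha\le1$, we show that the critical variance ratio is the Fisher information $J$ of the unit-variance shape (Observation 6). At or above this ratio, PCA at the band boundary is a global optimum in every dimension and at every noise level. Below it, when the noise is small, PCA loses an amount proportional to the size of the smaller adjacent band. When every ratio is at least $J$, the bandwise restriction of [1] costs nothing, whatever the number of measurements.

We know of no earlier result that locates this threshold for multi-dimensional projections. The optimality of PCA under large noise is discussed in [1], [4], and stationarity conditions for general sources are given in [5]. The closest result is an inequality of Eskenazis, Nayar and Tkocz [6] for the sum of two scalar Gaussian scale mixtures. Combined with Costa's inequality [7], it gives our sufficient condition for one projection of two such components.

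The main step is an inequality for channels (Observation 4). If a noise vector $s$ has independent coordinates from our class, each with Fisher information $J<\infty$, then

$$I(u;u+s)\le\tfrac12\ln\det\big(I+J\,\mathrm{Cov}(u)\big)\tag{1}$$

for *every* independent input $u$ with finite covariance. For Gaussian $u$, this follows from Efroimovich's inequality [8], and for weak inputs it holds to first order [12]. For other inputs, the bounds of Efroimovich, Courtade [9] and Ihara [11] contain a term that does not vanish as the input is scaled to zero. The bound of Aras *et al.* [10] for log-concave scalar inputs does vanish, but only as $\sqrt{J\,\mathrm{Var}(u)}$. To certify that PCA is exactly optimal we need a global bound with the correct slope at zero, and (1) provides one.

## II. The Sensing Problem

We use the multi-resolution model of [1], written in the basis of its independent components. The signal $x\in\mathbb R^d$ has independent coordinates, grouped into consecutive bands $B_0,\dots,B_L$. A coordinate in $B_\ell$ is $\sqrt{\lambda_\ell}$ times a variable with the even, unit-variance density $\psi$, where $\lambda_0\ge\dots\ge\lambda_L>0$. The objective is

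$$H_\sigma(W)=h(Wx+\eta),\qquad W\in\mathbb R^{p\times d},\quad WW^T=I,\tag{2}$$

where $\eta\sim G(0,\sigma^2I)$ is independent Gaussian noise and $\sigma\ge0$. For $\sigma>0$, this differs from $I(x;Wx+\eta)$ by a constant. We can also write $H_\sigma(W)=h(Wx')$, where $x'$ is $x$ plus $d$-dimensional noise of law $G(0,\sigma^2I)$. The objective depends only on the row space of $W$.

Let $d_\ell=|B_0|+\dots+|B_\ell|$ and $d_{-1}=0$. For $\ell<L$, the *variance ratio* at the $\ell$th cut is $R_\ell=\lambda_\ell/\lambda_{\ell+1}$, and the PCA projection at that cut is $\Pi_\ell=[\,I_{d_\ell}\ \ 0\,]$. For $d_{\ell-1}<p\le d_\ell$, we call a matrix *sequential* if it has the form

$$\begin{bmatrix}I_{d_{\ell-1}}&0&0\\0&W_\ell&0\end{bmatrix},\tag{3}$$

with $W_\ell$ acting on $B_\ell$ only.

We call a density $f$ *cusped* if it is even, positive and continuous, has finite variance, and

$$\phi(a)=\ln f(0)-\ln f(a)\quad\text{is concave on }[0,\infty).$$

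Integrability forces $\phi$ to be nondecreasing there, and $f$ is absolutely continuous. The Fisher information of $s\sim f$ is $J(s)=E[\phi'(s)^2]$, which may be infinite. It scales as $J(\sqrt\lambda\,s)=J(s)/\lambda$. The generalized Gaussian $GG(\alpha)$ has $\phi(a)\propto|a|^\alpha$, so it is cusped when $\alpha\le1$.

We will use two standard consequences of the lower semicontinuity of relative entropy. Mutual information is lower semicontinuous under weak convergence of the joint law, and differential entropy is upper semicontinuous under convergence in $L^2$.

A two-dimensional example shows where the threshold comes from. It uses the familiar weak-signal expansion [12], which we prove in the one-sided form that allows $J(s)=\infty$.

*Observation 1:* Let $s$ be cusped, and let $u$ be independent of $s$ and symmetric, with finite variance $\lambda>1/J(s)$. Then $h(s\cos\theta+u\sin\theta)>h(s)$ for all sufficiently small $\theta>0$.

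*Proof:* With $t=\tan\theta$,

$$h(s\cos\theta+u\sin\theta)-h(s)=I(u;s+tu)-\tfrac12\ln(1+t^2).\tag{4}$$

Let $v$ be bounded and odd, and let $\chi$ be smooth with compact support. Apply the Donsker–Varadhan lower bound on mutual information to the test function $t\,v(u)\chi(s+tu)$. Since $Ev(u)=0$, dominated convergence gives

$$\liminf_{t\to0}\frac{I(u;s+tu)}{t^2}\ge E[uv(u)]\,E[\chi'(s)]-\tfrac12E[v(u)^2]\,E[\chi(s)^2].$$

Let $v(u)$ tend to $u$ by clipping, and use $E[\chi'(s)]=E[\chi(s)\phi'(s)]$. The supremum of the right side over $\chi$ is then $\lambda J(s)/2>1/2$, so (4) is positive for small $t$. ∎

This concerns a small tilt of a single row. It remains to show that when such tilts do not help, large tilts of many rows do not help either.

## III. Analysis

As in (4), we regard a strong component as noise through which weaker components are observed.

### A. An Exchange Inequality

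Let $s$ have a cusped density $f$, and let $n$ be an arbitrary independent real random variable. Let $r=n+s$, with density $g$. The posterior law of $n$ given $r=t$ is $f(t-z)\Pr(n\in dz)/g(t)$. Define

$$\begin{aligned}\Lambda_b(t,\tau)&=g(t)\,\mathrm{Cov}\big(1_{n>b},1_{n>\tau}\mid r=t\big)\\&=g(t)\Pr\big(n\le\min(b,\tau)\mid r=t\big)\Pr\big(n>\max(b,\tau)\mid r=t\big).\end{aligned}\tag{5}$$

*Observation 2:* For all $b$ and all $t<t'$, with $q=f(t'-t)/f(0)$,

$$\Lambda_b(t',t)+\Lambda_b(t,t')\ \ge\ q\,\big[\Lambda_b(t,t)+\Lambda_b(t',t')\big].\tag{6}$$

*Proof:* Let $\rho(z)=f(t'-z)/f(t-z)$. Because $\phi$ is concave and nondecreasing on $[0,\infty)$, the function $\rho$ is

- nonincreasing on $(-\infty,t]$, with values in $[q,1]$;
- nondecreasing on $[t,t']$, from $q$ to $1/q$;
- nonincreasing on $[t',\infty)$, with values in $[1,1/q]$.

The points $b,t,t'$ cut the line into four intervals, each containing its finite right endpoint. From left to right, let $P_1,\dots,P_4$ be their posterior probabilities given $r=t$, and let $\rho_1,\dots,\rho_4$ be the posterior averages of $\rho$ over them. If $P_i=0$, let $\rho_i$ be the value of $\rho$ at an endpoint. All $\rho_i$ lie in $[q,1/q]$. Put $Z=\sum_iP_i\rho_i=g(t')/g(t)$. The posterior probabilities given $r=t'$ are $P_i\rho_i/Z$.

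Let $\Delta$ be the left side of (6) minus the right side, multiplied by $Z/g(t)$. Substituting (5) gives

$$\Delta=(1-q)P_1P_4(Z+\rho_1\rho_4)+\epsilon_2P_2P_4(Z-q\rho_2\rho_4)+\epsilon_3P_1P_3(\rho_1\rho_3-qZ),\tag{7}$$

where $(\epsilon_2,\epsilon_3)$ is $(1,0)$ if $b\ge t'$, is $(1,1)$ if $t<b<t'$, and is $(0,1)$ if $b\le t$.

Suppose $\epsilon_2=1$. Then either $\rho_3\ge\rho_4$ (when $b\ge t'$) or $\rho_3\ge\rho_2$ (when $t<b<t'$). Hence $q\rho_2\rho_4\le\min(\rho_2,\rho_4)\le\rho_3$, and

$$Z-q\rho_2\rho_4=\sum_iP_i(\rho_i-q\rho_2\rho_4)\ge P_1(\rho_1-q\rho_2\rho_4).$$

Suppose $\epsilon_3=1$. Then either $\rho_2\le\rho_1$ (when $b\le t$) or $\rho_2\le\rho_3$ (when $t<b<t'$). Hence $\rho_1\rho_3\ge q\max(\rho_1,\rho_3)\ge q\rho_2$, and

$$\rho_1\rho_3-qZ=\sum_iP_i(\rho_1\rho_3-q\rho_i)\ge P_4(\rho_1\rho_3-q\rho_4).$$

Since $Z+\rho_1\rho_4=\sum_iP_i(\rho_i+\rho_1\rho_4)$, it follows from (7) that $\Delta\ge P_1P_4(\epsilon_2P_2E_2+\epsilon_3P_3E_3)$, where

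$$E_2=(1-q)(\rho_2+\rho_1\rho_4)+\rho_1-q\rho_2\rho_4,$$

$$E_3=(1-q)(\rho_3+\rho_1\rho_4)+\rho_1\rho_3-q\rho_4.$$

Both expressions increase with $\rho_1$, so we may set $\rho_1=q$. Then $E_3=\rho_3-q^2\rho_4\ge0$, and

$$qE_2=(1-q)(q\rho_2)+q(1-q)(q\rho_4)+q^2-(q\rho_2)(q\rho_4).$$

The first three terms form a convex combination of $q\rho_2$, $q\rho_4$ and $1$. Each of these numbers is at least $(q\rho_2)(q\rho_4)$, so $E_2\ge0$. ∎

### B. The Slope of the Bayes Estimate

Under Gaussian noise, the mean squared error of the Bayes least-squares estimate equals the noise variance times the average slope of the estimate. We now prove a one-sided version for sparse noise. Define

$$D(s)=\begin{cases}1/J(s),&\text{if }s\text{ is cusped and }J(s)<\infty,\\ \mathrm{Var}(s)/2,&\text{if }s\text{ is }GG(\alpha)\text{ with }1<\alpha\le2.\end{cases}\tag{8}$$

The second case serves only to complete the range of $\alpha$ in Observation 7.

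*Observation 3:* Let $s$ be as in (8), let $0<D\le D(s)$, and let $\eta\sim G(0,\sigma^2)$ with $\sigma>0$. Let $u$ take finitely many values, with $u,s,\eta$ independent. Put $r=u+s+\eta$ and $\hat u(t)=E[u\mid r=t]$. Then

$$E\big[(u-\hat u(r))^2\big]\ \ge\ (D+\sigma^2)\,E[\hat u'(r)].\tag{9}$$

*Proof:* If $E[\hat u'(r)]\le0$ there is nothing to prove, so it suffices to take $D=D(s)$. The error $\varepsilon=u-\hat u(r)$ is orthogonal to functions of $r$. Together with Gaussian integration by parts, this gives

$$E[\varepsilon^2]=-E[\varepsilon(s+\eta)]=E[(s+\eta)\hat u(r)]=E[s\hat u(r)]+\sigma^2E[\hat u'(r)].$$

We therefore need to show that

$$E[s\hat u(r)]\ge D(s)\,E[\hat u'(r)].\tag{10}$$

*1) Cusped densities.* Let $n=u+\eta$ and $m(z)=E[u\mid n=z]$. The function $m$ is bounded, and $m'(z)=\mathrm{Var}(u\mid n=z)/\sigma^2\ge0$. Moreover,

$$E[u\mid n,r]=m(n)=m(-\infty)+\int m'(b)\,1_{n>b}\,db.$$

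The events $\{s<a\}$ and $\{n>r-a\}$ coincide, so

$$\gamma(a):=E[\varepsilon\,1_{s<a}]=\iint m'(b)\,\Lambda_b(t,t-a)\,dt\,db.$$

For $a>0$, set $t'=t+a$ in (6) and integrate against $m'(b)\,dt\,db$. We obtain

$$\gamma(a)+\gamma(-a)\ge2\gamma(0)\,f(a)/f(0).\tag{11}$$

Now let $\beta(a)=E[\hat u(n+a)-\hat u(n-a)]$, which is bounded. For every odd function $w$ with $E|w(s)|<\infty$,

$$-E[\varepsilon\,w(s)]=E[w(s)\hat u(r)]=\int_0^\infty w\beta f.\tag{12}$$

The choice $w(s)=\mathrm{sgn}(s)1_{|s|>a}$ shows that $\gamma(a)+\gamma(-a)=\int_a^\infty\beta f$ for $a\ge0$. Also, $f(a)=\int_a^\infty\phi'f$. By (11), the function

$$\delta=\beta f-\frac{2\gamma(0)}{f(0)}\,\phi'f$$

therefore satisfies $\int_0^\infty\delta=0$ and $\int_a^\infty\delta\ge0$ for all $a>0$. Consequently, $\int_0^\infty\xi\delta\ge0$ for every bounded nondecreasing $\xi$. By clipping, the same holds for every nondecreasing $\xi$ such that $\xi\delta$ is integrable.

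Choose $\xi(a)=J(s)\,a-\phi'(a)$, using the right derivative of $\phi$. This function is nondecreasing on $(0,\infty)$ because $\phi$ is concave. The product $\xi\delta$ is integrable because the variance and Fisher information are finite. Furthermore,

$$\int_0^\infty\xi\,\phi'f=\frac{J(s)}2-\frac{J(s)}2=0.$$

Hence $\int_0^\infty\xi\beta f\ge0$. By (12) and integration by parts,

$$J(s)\,E[s\hat u(r)]\ge E[\phi'(s)\hat u(r)]=E[\hat u'(r)],$$

which is (10).

*2) $GG(\alpha)$ with $1<\alpha\le2$.* The density of $s+\eta$ is log-concave. Its shifts thus have monotone likelihood ratio, and $\hat u'\ge0$. Integration by parts gives $E[s\hat u(r)]=E[T(s)\hat u'(r)]$, where $T$ is the Stein kernel

$$T(a)=\frac1{f(a)}\int_{|a|}^\infty zf(z)\,dz=\frac12\int_0^\infty e^{\phi(a)-\phi(\sqrt{a^2+v})}\,dv.$$

Since $v\mapsto v^{\alpha/2}$ is subadditive, $T(a)\ge T(0)$. Appendix B shows that $T(0)\ge\mathrm{Var}(s)/2$, which gives (10). ∎

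### C. Comparison with a Gaussian Channel

*Observation 4:* Let $s\in\mathbb R^k$ have independent coordinates as in (8), with $D(s_i)\ge D>0$. Let $\sigma\ge0$ and $N=D+\sigma^2$, and take $\eta\sim G(0,\sigma^2I)$ and $z\sim G(0,NI)$. Let $u\in\mathbb R^k$ be any random vector with finite covariance, with $u,s,\eta,z$ independent. Then

$$I(u;u+s+\eta)\ \le\ I(u;u+z)\ \le\ \tfrac12\ln\det\big(I+\mathrm{Cov}(u)/N\big).\tag{13}$$

*Proof:* The second inequality is the Gaussian maximum-entropy bound. For the first, suppose initially that $\sigma>0$ and that $u$ takes finitely many values. We move the input gradually from one channel to the other:

$$r=\theta u+s+\eta,\qquad\tilde r=\sqrt{1-\theta^2}\,u+z,\qquad F(\theta)=I(u;r,\tilde r).$$

Let $\hat u_i=E[u_i\mid r,\tilde r]$ and $M_i=E[(u_i-\hat u_i)^2]$. By Appendix A, $F$ is continuous on $[0,1]$, and for $0<\theta<1$,

$$F'(\theta)=\sum_{i=1}^k\left(E\frac{\partial\hat u_i}{\partial r_i}-\frac{\theta}{\sqrt{1-\theta^2}}\,E\frac{\partial\hat u_i}{\partial\tilde r_i}\right).\tag{14}$$

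Differentiating the Gaussian likelihood gives $E[\partial\hat u_i/\partial\tilde r_i]=\sqrt{1-\theta^2}\,M_i/N$.

For the other term, condition on all observations except $r_i$. Then $u_i$ is still finite-valued, while $s_i$ and $\eta_i$ keep their laws and remain independent of it. Applying (9) to $\theta u_i$ and averaging gives $E[\partial\hat u_i/\partial r_i]\le\theta M_i/N$.

Thus $F'\le0$. Hence $F(1)\le F(0)$, which is the claim.

For general $u$, take finite-valued $u^{(j)}\to u$ in $L^2$. The left side of (13) is lower semicontinuous, and $I(u^{(j)};u^{(j)}+z)=h(u^{(j)}+z)-h(z)$ is upper semicontinuous, so the inequality passes to the limit. Finally, let $\sigma\to0$. The left side is again lower semicontinuous, and the middle term is at most its value at $\sigma=0$. ∎

In the terminology of Körner and Marton [13], the Gaussian channel is *more capable* on finite-variance inputs.

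*Example 1:* Laplacian noise of variance $\lambda$ has Fisher information $2/\lambda$. It therefore conveys no more about any finite-variance input than Gaussian noise of variance $\lambda/2$. In particular, its capacity at power $P$ is at most $\frac12\ln(1+2P/\lambda)$. The proof of Observation 1 shows that the factor 2 cannot be reduced.

*Example 2:* Some assumption on the shape is needed. For $GG(\alpha)$ with $\alpha>2$, the relative entropy of a shift by $a$ grows like $|a|^\alpha$. The capacity per unit power, which is the supremum of this relative entropy divided by $a^2$ [16], is therefore infinite. So (1) fails, although $J$ is finite.

## IV. Exact Optima for Multi-Resolution Signal Models

### A. Derivation of the Threshold

We first treat a single cut. The coordinates below the cut need not be independent of each other.

*Observation 5:* Let $x'=(x^+,x^-)\in\mathbb R^k\times\mathbb R^{d-k}$ have finite covariance and finite entropy, with $x^+$ and $x^-$ independent. Suppose that, for some $N>0$,

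$$I(u;u+x^+)\le\tfrac12\ln\det\big(I+\mathrm{Cov}(u)/N\big)\tag{15}$$

for every independent $u$ of finite covariance. Suppose also that $\mathrm{Cov}(x^-)\preceq\kappa NI$, where $0<\kappa\le1$.

Let $W$ have $p$ orthonormal rows, and let $\omega$ be the sum of the squared entries in its first $k$ columns. Then there is a matrix $W'$ with $p$ orthonormal rows, of which $\min(p,k)$ act only on $x^+$ and the rest act only on $x^-$, such that

$$h(Wx')\le h(W'x')-\frac{1-\kappa}2\big(\min(p,k)-\omega\big).\tag{16}$$

*Proof:* *1) The case $p\le k$.* By the singular value decomposition, we may rotate the rows so that $W=[\,CW_+\ \ W_-\,]$. Here $C$ is diagonal and nonnegative, $W_+$ is $p\times k$ with orthonormal rows, and $W_-W_-^T=I-C^2$. Thus $\omega=\mathrm{tr}\,C^2$, and $v=W_-x^-$ satisfies $\mathrm{Cov}(v)\preceq\kappa N(I-C^2)$.

Consider any positive diagonal $\tilde C$, and any $\tilde v$ of finite covariance that is independent of $x^+$. Put $u=W_+^T\tilde C^{-1}\tilde v$. Data processing and (15) give

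$$\begin{aligned}h(\tilde CW_+x^++\tilde v)&=\ln\det\tilde C+h(W_+x^+)+I\big(u;W_+(x^++u)\big)\\&\le h(W_+x^+)+\tfrac12\ln\det\big(\tilde C^2+\mathrm{Cov}(\tilde v)/N\big).\end{aligned}\tag{17}$$

If $C$ is invertible, take $\tilde C=C$ and $\tilde v=v$.

Otherwise, for each $j$ with $C_{jj}=0$, replace $C_{jj}$ by $\epsilon>0$ and replace $v_j$ by a fresh $G(0,\kappa N)$ variable. The covariance bound on $v$ is preserved. The joint entropy does not decrease, because each old measurement had entropy at most $\frac12\ln(2\pi e\kappa N)$ and each new one has at least that much given all the others. Apply (17) and let $\epsilon\to0$.

In either case,

$$h(Wx')\le h(W_+x^+)+\frac12\sum_{j=1}^p\ln\big(1-(1-\kappa)(1-C_{jj}^2)\big).$$

Since $\ln(1-t)\le-t$, this gives (16) with $W'=[\,W_+\ \ 0\,]$.

*2) The case $p>k$.* Rotate the rows so that the last $p-k$ have the form $[\,0\ \ U\,]$. Apply case 1) to the first $k$ rows, noting that $W_+$ is now orthogonal. Subadditivity of entropy gives

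$$h(Wx')\le h(x^+)+h(Ux^-)-\frac{1-\kappa}2(k-\omega).$$

This is (16) with $W'=\mathrm{diag}(I_k,U)$. ∎

We can now state the main result.

*Observation 6:* In the model of Section II, let $\psi$ be cusped, with Fisher information $J\le\infty$.

(a) If $R_\ell\ge J$, then $\Pi_\ell$ is optimal among all projections with $d_\ell$ rows, for every $\sigma\ge0$. More precisely, if $W_{>\ell}$ consists of the columns of $W$ beyond the first $d_\ell$, then

$$H_\sigma(W)\le H_\sigma(\Pi_\ell)-\frac{\lambda_\ell-J\lambda_{\ell+1}}{2(\lambda_\ell+J\sigma^2)}\,\|W_{>\ell}\|_F^2.\tag{18}$$

(b) If $R_\ell<J$, there are $c,\sigma_0>0$, depending only on $\psi$, $\lambda_\ell$ and $\lambda_{\ell+1}$, and a projection $W$ with $d_\ell$ rows, such that

$$H_\sigma(W)\ge H_\sigma(\Pi_\ell)+c\,\min(|B_\ell|,|B_{\ell+1}|)\qquad\text{for all }0\le\sigma\le\sigma_0.$$

(c) If $R_\ell\ge J$ for every $\ell<L$, then for all $p$ and $\sigma$, every projection is matched or beaten by a sequential one. If all these inequalities are strict, every maximizer has the row space of a sequential matrix.

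*Proof:* (a) Cut $x'$ after its first $k=d_\ell$ coordinates. Every coordinate of $x$ above the cut has $D(x_i)\ge\lambda_\ell/J$. By Observation 4, (15) holds with $N=\lambda_\ell/J+\sigma^2$. Apply Observation 5 with $p=k$ and $\kappa=(\lambda_{\ell+1}+\sigma^2)/N$, and note that $k-\omega=\|W_{>\ell}\|_F^2$.

(b) Let $s$ be a coordinate in $B_\ell$ and $u$ a coordinate in $B_{\ell+1}$. Observation 1 provides $\theta$ and $c>0$ such that $h(s\cos\theta+u\sin\theta)=h(s)+2c$. Adding noise does not lower the left side. By upper semicontinuity, it raises $h(s)$ by at most $c$ when $\sigma$ is small. Form $\min(|B_\ell|,|B_{\ell+1}|)$ disjoint pairs of this kind, and tilt the corresponding rows of $\Pi_\ell$ by $\theta$. The measurements remain independent, so the gains add.

(c) Let $d_{\ell-1}<p\le d_\ell$. If $\ell<L$, Observation 5 at the cut $k=d_\ell$ replaces $W$ by a matrix that acts only on $B_0,\dots,B_\ell$. If $\ell>0$, apply it again to these bands, at the cut $k=d_{\ell-1}$. Up to a rotation of the rows, the result has the form (3), and the entropy has not decreased.

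When the inequalities are strict, $\kappa<1$ at every cut, so a maximizer must have $\omega=\min(p,k)$ at every cut. At $k=d_\ell$, this says that the remaining columns vanish. At $k=d_{\ell-1}$, it says that the first $k$ columns have unit norm, so the row space contains the first $k$ coordinate axes. ∎

Part (c) reduces the multi-resolution problem to the problem for a single white band. Its hypothesis cannot be replaced by a smaller ratio that works for all band sizes. With two bands of size one, $p=1$ and $R_0<J$, part (b) shows that every bandwise projection is suboptimal in the absence of noise.

### B. Examples

For unit-variance $GG(\alpha)$, the Fisher information is

$$J_\alpha=\frac{\Gamma(2-1/\alpha)\,\Gamma(3/\alpha)}{\Gamma(1+1/\alpha)^2}\quad\text{if }\alpha>\tfrac12,\qquad J_\alpha=\infty\quad\text{if }\alpha\le\tfrac12.\tag{19}$$

It decreases strictly from $\infty$ to 2 as $\alpha$ increases from $1/2$ to 1 (Appendix B). In particular, when $\alpha\le1/2$, *no* finite variance ratio makes noiseless PCA optimal at a band boundary. The two shape parameters estimated in [1], 0.32 and 0.49, both lie in this range.

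Table I compares (19) with the approximate capacity diagram of [1]. That diagram fills one band before starting the next when the ratio is at least $e^{4(c_2-c_\alpha)}$, where $c_\alpha$ is the entropy of unit-variance $GG(\alpha)$. For the shapes listed, PCA remains suboptimal across considerably larger gaps than the approximation predicts.

TABLE I

Smallest Variance Ratio at Which Noiseless PCA Is Optimal at a Band Boundary.

| $\alpha$ | 1 | 0.8 | 2/3 | 0.6 | 0.5 |
|---|---|---|---|---|---|
| Exact value $J_\alpha$ | 2 | 4.22 | 11.67 | 28.4 | $\infty$ |
| Capacity diagram of [1] | 1.34 | 1.78 | 2.49 | 3.20 | 5.50 |

For natural images, the usual idealization is $\lambda_\ell\propto4^{-\ell}$. Let $\alpha^*$ be the unique solution of $J_\alpha=4$ in $(1/2,1)$. Numerically, $\alpha^*\approx0.81$.

*Observation 7:* Let $\psi$ be $GG(\alpha)$ with $0<\alpha\le2$, and let $R_\ell=4$ for all $\ell<L$. If $\alpha<\alpha^*$, no $\Pi_\ell$ is optimal at $\sigma=0$. If $\alpha\ge\alpha^*$, then at every noise level each $\Pi_\ell$ is optimal, and every projection is matched or beaten by a sequential one.

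*Proof:* For $\alpha\le1$, combine Observation 6 with the monotonicity of $J_\alpha$. For $1<\alpha\le2$, repeat the proofs of parts (a) and (c) using the second case of (8), that is, with 2 in place of $J$. ∎

### C. Noisy Measurement

Below the threshold, enough noise restores the optimality of PCA, as stated in [1, Observation 5]. Observation 5 above yields an explicit sufficient noise level that does not depend on the dimension and applies even when $J_\alpha=\infty$.

*Observation 8:* Let $\psi$ be $GG(\alpha)$ with $0<\alpha<2$ and excess kurtosis $K$, and let $\lambda_\ell>\lambda_{\ell+1}$. Then $\Pi_\ell$ is optimal whenever

$$\sigma^2\ge\frac{K\lambda_\ell^2}{3(\lambda_\ell-\lambda_{\ell+1})}.\tag{20}$$

*Proof:* The density $\psi$ is a mixture of centered Gaussians [17]. Their random variance $w$ has $Ew=1$ and $\mathrm{Var}(w)=K/3$. Cut $x'$ after its first $d_\ell$ coordinates. Revealing the mixing variances can only increase $I(u;u+x^+)$, and it makes $x^+$ Gaussian. The maximum-entropy bound and the concavity of $\ln\det$ then give (15) with

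$$1/N=E[1/X],\qquad X=\lambda_\ell w+\sigma^2.$$

Put $m=EX=\lambda_\ell+\sigma^2$. Since $X\ge\sigma^2$,

$$\frac1N=\frac1m+E\frac{(X-m)^2}{m^2X}\le\frac1m\Big(1+\frac{K\lambda_\ell^2}{3\sigma^2m}\Big).$$

Hence $N\ge m-K\lambda_\ell^2/(3\sigma^2)$, which by (20) is at least $\lambda_{\ell+1}+\sigma^2$. Observation 5 now applies with $\kappa=1$. ∎

## V. Conclusion

For independent components with a common cusped shape, the height of the barrier between two bands is the Fisher information of that shape. A two-dimensional perturbation shows that a smaller variance ratio can be overcome. A comparison with the Gaussian channel shows that, at this ratio, no projection of any dimension overcomes it. In the generalized Gaussian image model with ratio 4 and $\alpha\le2$, noiseless low-pass sampling at a band boundary is exactly optimal down to $\alpha^*\approx0.81$ and no further.

We have not determined the best projection within a partly sampled band, nor the optimum below the threshold. For $1<\alpha<2$, we have shown only that the ratio 2 is sufficient, and the noise level (20) is likewise only a sufficient one.

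## Appendix

### A. Derivation of (14)

Derivative formulas of this kind are due to Guo, Shamai and Verdú [14], [15]. We verify the version used here.

Let $u$ be a finite-valued vector, and let $r_j=\theta_ju_j+e_j$. The noises $e_j$ are independent of each other and of $u$, and each is the sum of a finite-variance variable and an independent nondegenerate Gaussian. The density $g(t)$ of $r$ is then smooth and positive.

Locally uniformly in the gains $\theta_j$, we have $|\ln g(t)|\le C(1+\|t\|^2)$. In the same sense, $g$ and its first derivatives in $t$ and in the gains are dominated by an integrable function with finite second moment, as one sees by differentiating the Gaussian factor in each convolution. Hence $h(r)$ is continuously differentiable in the gains, and we may differentiate under the integral.

With $\hat u_j(t)=E[u_j\mid r=t]$, we have $\partial_{\theta_j}g=-\partial_{t_j}(g\hat u_j)$. Two integrations by parts give

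$$\partial_{\theta_j}I(u;r)=\partial_{\theta_j}h(r)=\int\partial_{t_j}(g\hat u_j)\ln g=-\int\hat u_j\,\partial_{t_j}g=E\big[\partial_{t_j}\hat u_j(r)\big].$$

The boundary terms vanish because $\hat u_j$ is bounded and $g\to0$ at infinity. Applying this formula to the vector $(u,u)$, with gains $\theta$ and $\sqrt{1-\theta^2}$, gives (14).

### B. Generalized Gaussian Constants

Put $z=1/\alpha$, and let $\Psi=\Gamma'/\Gamma$, which is increasing. For the density proportional to $e^{-|a|^\alpha}$,

$$E|s|^\nu=\frac{\Gamma((\nu+1)z)}{\Gamma(z)}\qquad(\nu>-1),$$

and the moment is infinite for $\nu\le-1$. Formula (19) follows from $J_\alpha=\alpha^2E|s|^{2\alpha-2}\,E[s^2]$. For $1\le z<2$,

$$\frac{d}{dz}\ln J_\alpha=-\Psi(2-z)+3\Psi(3z)-2\Psi(1+z)>0,$$

because $\Psi(2-z)<0<\Psi(1+z)<\Psi(3z)$. Also, $J_1=2$, and $J_\alpha\to\infty$ as $z\to2$.

For the same density, $T(0)=z\,\Gamma(2z)$, so

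$$\frac{\mathrm{Var}(s)}{T(0)}=\frac23\cdot\frac{\Gamma(1+3z)}{\Gamma(1+z)\,\Gamma(1+2z)}.$$

This ratio is invariant under scaling of $s$. Its logarithmic derivative in $z$ is $3\Psi(1+3z)-\Psi(1+z)-2\Psi(1+2z)>0$, and its value at $z=1$ is 2. Therefore $T(0)\ge\mathrm{Var}(s)/2$ for $\alpha\ge1$.

## References

[1] H. S. Chang, Y. Weiss, and W. T. Freeman, "Informative sensing," arXiv:0901.4275, 2009.

[2] R. Linsker, "An application of the principle of maximum information preservation to linear systems," in *Advances in Neural Information Processing Systems*, vol. 1, 1989.

[3] R. Zamir and M. Feder, "A generalization of the entropy power inequality with applications," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] Y. Weiss, H. S. Chang, and W. T. Freeman, "Learning compressed sensing," in *Proc. Allerton Conf. on Communication, Control, and Computing*, 2007.

[5] W. R. Carson, M. Chen, M. R. D. Rodrigues, R. Calderbank, and L. Carin, "Communications-inspired projection design with application to compressive sensing," arXiv:1206.1973, 2012.

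[6] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: Entropy and geometric inequalities," *Ann. Probab.*, vol. 46, 2018.

[7] M. H. M. Costa, "A new entropy power inequality," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

[8] S. Y. Efroimovich, "Information contained in a sequence of observations," *Probl. Inf. Transm.*, vol. 15, 1979.

[9] T. A. Courtade, "Links between the logarithmic Sobolev inequality and the convolution inequalities for entropy and Fisher information," arXiv:1608.05431, 2016.

[10] E. Aras, K.-Y. Lee, A. Pananjady, and T. A. Courtade, "A family of Bayesian Cramér-Rao bounds, and consequences for log-concave priors," arXiv:1902.08582, 2019.

[11] S. Ihara, "On the capacity of channels with additive non-Gaussian noise," *Information and Control*, vol. 37, 1978.

[12] V. V. Prelov and E. C. van der Meulen, "An asymptotic expression for the information and capacity of a multidimensional channel with weak input signals," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

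[13] J. Körner and K. Marton, "Comparison of two noisy channels," in *Topics in Information Theory*. North-Holland, 1977.

[14] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[15] D. Guo, S. Shamai, and S. Verdú, "Additive non-Gaussian noise channels: Mutual information and conditional mean estimation," in *Proc. IEEE Int. Symp. on Information Theory*, 2005.

[16] S. Verdú, "On channel capacity per unit cost," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

[17] M. West, "On scale mixtures of normal distributions," *Biometrika*, vol. 74, 1987.
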